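\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\T}{^\top}
\newcommand{\bmin}{\beta_{\min}}

\begin{document}

\title{The time--sample trade-off in variable selection\\ under structural dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the running time of variable selection depends on the sample size when the covariates follow an unknown Gaussian structural equation model with bounded variances. Such designs can have exponentially small restricted eigenvalues. Nevertheless, we show that the $\binom ds$ supports examined by best subset selection can be cut down to a list of at most $4^s$, which shrinks as data are added. For signals that are at least inverse polynomial in $s$, and for $n\ge(s\log d)^{C}$ samples, our estimator runs in time $\exp(O(s\log\log n/\log n))\poly(n,d)$. Under the randomized exponential time hypothesis, this exponent is optimal up to a constant factor along the whole curve. For weak signals, it follows that the sample complexity of subset selection is attainable in polynomial time up to sparsity of order $\log d\,\log\log d/\log\log\log d$, and no further. The same exponent governs the learning of Gaussian DAGs with equal noise variances.
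\end{abstract}

\section{Introduction}
Variable selection asks which of many candidate predictors enter a regression. It is also the basic step of structure learning in graphical models, where the predictors are dependent by construction. We work with the Gaussian linear model
\begin{equation}\label{eq:lm}
Y=X\T\beta+\epsilon,\qquad X\sim\mathcal N(0,\Sigma),\qquad \epsilon\sim\mathcal N(0,\sigma^2),
\end{equation}
where $\epsilon$ is independent of $X$ and $\beta\in\mathbb R^d$ has at most $s$ nonzero entries. The task is to recover $S_*=\supp(\beta)$ from $n$ independent observations.

\citet{GA25} identified the optimal sample complexity for general $\Sigma$. They showed that best subset selection (BSS) attains it, and gave evidence that no polynomial-time estimator does. This leaves two extremes: exhaustive search, and fast methods that need eigenvalue conditions. It does not say how much computation is necessary, or how that amount falls when more data are available. Nor does it say whether the barrier occurs in the graphical models that motivate the study of dependent designs.

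We answer these questions for designs generated by a structural equation model (SEM) whose noise variances are at least $1$ and whose marginal variances are at most $V$. The graph is unknown, may be dense, and may contain latent variables. No eigenvalue condition is imposed.

\subsection{Contributions}
The results are as follows.
\begin{itemize}
\item We give an algorithm that returns a list of at most $4^s$ supports, one of which is $S_*$ with high probability (Theorem~\ref{thm:list}). When the signal parameters are polynomial in $s$ and $n\ge(s\log d)^C$, it yields exact recovery in time $e^{7E}\poly(n,d)$, where
\begin{equation}\label{eq:E}
E=E(s,n):=s\,\log V\;\frac{\log\log n}{\log n}.
\end{equation}
\item Under the randomized exponential time hypothesis, we prove that time $e^{\Omega(E)}$ is necessary whenever $E\gg\log(nd)$, even if $\Sigma$ is known (Theorem~\ref{thm:lower}). So \eqref{eq:E} has the right dependence on $s$, $n$ and $V$.
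\item We locate, for weak signals, the sparsity at which sample efficiency and polynomial time become incompatible (Theorem~\ref{thm:threshold}). We also extend the trade-off to the recovery of an entire DAG (Theorem~\ref{thm:dag}).
\end{itemize}

\subsection{Related work}
The sample complexity of BSS under general designs was studied by \citet{W09} and \citet{GA25}. Our design class is that of \citet{GTA23}, with a bound on the variances added. Their estimator improves on BSS statistically but still visits every support. For ill-conditioned designs, exhaustive search can be avoided in prediction when the dependence graph has small treewidth \citep{KKMR21}, when a known $\Sigma$ has few outlying eigenvalues \citep{KKMR23}, or when the support is random \citep{CMS25}. None of these conditions is assumed here.

Equal-variance DAGs are identifiable \citep{PB14}. Under eigenvalue bounds they can be learned at the optimal rate by subset search \citep{GTA22}, and at nearly that rate in polynomial time \citep{SKLP26}. \citet{DKY25} remove the eigenvalue bounds. Their polynomial-time algorithm assumes bounded variances, as we do. Its sample size is cubic in the largest sum of squared outgoing weights, which can grow polynomially in $d$.

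Worst-case hardness of sparse regression is established by \citet{N95}, \citet{FKT15}, \citet{GV21} and \citet{LMW26}. \citet{ZWJ14} obtain a statistical lower bound by making the difference between a sparse solution and a known dense one smaller than the noise, and we use that idea too. The bound of \citet{GA25} builds on theirs. It concerns a fixed design, and the comparison with BSS rests on a condition that is not verified for the hard instance. Our instances lie in model~\eqref{eq:lm}, and we prove that BSS solves them. A continuous time--sample trade-off is known for sparse PCA, where the matching evidence comes from low-degree polynomials \citep{DKWB24}.

Several of our tools are borrowed. The algorithm is a form of backward elimination \citep{CB00} that keeps a list, as successive cancellation decoders do \citep{TV15}. Its ordering step resembles those of \citet{WFGV98} and \citet{GH18}, and its test statistics use debiasing weights in the manner of \citet{JM14}. The hard designs imitate the feedback code of \citet{SK66} and control noise by redundancy, following \citet{vN56}. To our knowledge, the bound on the amount of branching and the resulting trade-off are new.

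\subsection{Notation}
We write $[j]=\{1,\dots,j\}$, $e_j$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown. The symbols $X,Y$ denote either the random variables or the $n\times d$ and $n\times1$ data arrays. The columns indexed by $T$ form $X_T$, and $\Pi_T^\perp$ projects onto the orthogonal complement of their span.

\section{Preliminaries}
We use the parameter spaces
\begin{align*}
\Omega_d(V)&:=\big\{\Sigma\succ0:\ \max_j\Sigma_{jj}\le V,\ \text{and }\min_j\Var(X_j\mid X_{[j-1]})\ge1\text{ after some relabeling}\big\},\\
\Theta_{d,s}(\bmin,M)&:=\big\{\beta:\ \|\beta\|_0\le s,\ \min_{j\in\supp\beta}|\beta_j|\ge\bmin,\ \|\beta\|_1\le M\bmin\big\},
\end{align*}
where $V,M\ge1$, and we put $\nu:=\bmin^2/\sigma^2$. The space $\Omega_d(V)$ consists of the covariances of acyclic systems $X_j=\sum_kB_{jk}X_k+\eta_j$ with independent noises, $\Var\eta_j\ge1$ and $\Var X_j\le V$. These conditions are preserved by passing to a subset of the variables. The estimator knows $s,\bmin,M,V$, but not $\Sigma$ or the ordering.

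\begin{remark}
Members of $\Omega_d(V)$ can be nearly singular. Let $X_1=\eta_1$ and $X_j=\eta_j-2\eta_{j-1}$, with standard normal noises. Then $\Sigma\in\Omega_d(5)$, yet $\sum_j2^{-j}X_j=2^{-d}\eta_d$. The restricted eigenvalue is therefore exponentially small in $d$.
\end{remark}

Let $D(T):=\Var(Y\mid X_T)/\sigma^2-1$ be the excess risk of a support $T$. Two versions of the signal that separates $S_*$ from its competitors are
\[
\Gamma:=\min_{T\ne S_*,\ |T|\le|S_*|}D(T),\qquad
\Delta:=\min_{T\ne S_*,\ |T|=|S_*|}\frac{D(T)}{|S_*\setminus T|}\ \ge\ \frac\Gamma s .
\]
If $|S_*|=s\le d/2$, then by \citet[Lemma~3.1]{GA25}, BSS recovers $S_*$ with probability at least $0.9$ once
\begin{equation}\label{eq:bss}
n\gtrsim \frac{\log d}{\Delta}+s\log d .
\end{equation}
To state the trade-off, fix $V\ge48$ and $a\ge12$, and define
\[
\mathcal M_{d,s}:=\big\{(\beta,\Sigma,\sigma^2):\ \sigma=1,\ \Sigma\in\Omega_d(V),\ \beta\in\Theta_{d,s}(s^{-a},s^{2a}),\ \Gamma\ge s^{-a}\big\}.
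\]
Exhaustive search solves this class from $\poly(s)\log d$ samples.

An estimator is a randomized algorithm that reads the data to polynomially many bits. Convex quadratic programs take polynomial time. In the upper bounds we ignore the rounding of the data, which affects only constants. The \emph{randomized exponential time hypothesis} (ETH) asserts that, for some $c>0$, no bounded-error algorithm decides $3$-SAT on $N$ variables in time $O(e^{cN})$.

\section{Selection without exhaustive search}
Backward elimination cannot test a variable that is nearly a linear combination of the others still in the model. At such a variable our algorithm tries both answers. The point is that it rarely has to guess that a variable is null.

The algorithm has a tuning parameter $L\ge L_0:=6144V$. Set
\[
r(L):=\Big\lfloor\frac{s\log(96V)}{\log(L/64)}\Big\rfloor\le s,\qquad
\tau:=\frac1{48sM^2L},\qquad
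F(\theta):=\frac{\|X\theta\|^2}{n}+\tau\|\theta\|_1^2 .
\]

\paragraph{Ordering.} Start with $U=[d]$. Choose the $j\in U$ that maximizes
\[
\min\{F(\theta):\ \theta_j=1,\ \supp\theta\subseteq U\},
\]
give it position $|U|$, remove it from $U$, and repeat. Relabel the variables by their positions.

\paragraph{Tests.} For $j\in[d]$ and $R\subseteq[d]\setminus[j]$, let $w(j,R)\in\mathbb R^n$ be the vector of least norm satisfying
\begin{equation}\label{eq:w}
\|X_U\T w-e_j\|_\infty\le\frac1{4M},\qquad U=[j]\cup R .
\end{equation}
Put $\lambda(j,R):=n\|w(j,R)\|^2$, or $\lambda(j,R):=\infty$ if \eqref{eq:w} has no solution.

\paragraph{Search.} Start from the state $(j,R,t)=(d,\emptyset,0)$. A state with $j\ge1$ has the following successors.
\begin{itemize}
\item If $\lambda(j,R)\le L$, there is one successor. It is $(j-1,R\cup\{j\},t)$ if $|w(j,R)\T Y|>\bmin/2$, and $(j-1,R,t)$ otherwise.
\item If $\lambda(j,R)>L$, the state is a \emph{fork}. Its successors are $(j-1,R\cup\{j\},t)$ and $(j-1,R,t+1)$.
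\end{itemize}
States with $|R|>s$ or $t>r(L)$ are discarded. The output $\mathcal L$ is the list of all sets $R$ that reach $j=0$.

\begin{theorem}\label{thm:list}
Let $r=r(L)$. The algorithm solves at most $d^2+d\binom{s+r}{r}$ convex quadratic programs, and $|\mathcal L|\le\binom{s+r}r\le4^s$. There is an absolute constant $C$ such that, for all $\Sigma\in\Omega_d(V)$, $\beta\in\Theta_{d,s}(\bmin,M)$ and $\delta\in(0,1/2)$, we have $\mathbb P(S_*\in\mathcal L)\ge1-\delta$ whenever
\begin{equation}\label{eq:n}
n\ge C\Big(\frac{V\log(d/\delta)+L\log(s/\delta)}{\nu}+VLsM^2\log(d/\delta)\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:list}. The theorem makes no assumption on $\Gamma$ or $\Delta$; these are needed only to choose within the list. The main step is deterministic.

\begin{lemma}\label{lem:forks}
Suppose that, for every $j$,
\begin{equation}\label{eq:pivot}
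\|X_j\|^2\le2Vn\qquad\text{and}\qquad F(\theta)\ge\theta_j^2/32\ \text{ whenever }\supp\theta\subseteq[j].
\end{equation}
Then for every $S$ with $|S|\le s$ and every $L'\in[L_0,L]$, at most $r(L')$ indices $j\notin S$ satisfy $\lambda(j,S\setminus[j])>L'$.
\end{lemma}

The idea is to compare two bounds on one determinant. The noise in the structural equations bounds it from below. In the upper bound, each null variable that cannot be tested contributes a factor of order $1/L$, while each of the $s$ true variables contributes a factor of order $V$. Hence there are only about $s\log V/\log L$ such null variables, however large $d$ is.

Write $K:=\log(L/64)/\log(96V)\ge1$, so that $r\le s/K$. Since $\binom{s+r}r\le(2es/r)^r$, and this bound increases in $r\le s$,
\begin{equation}\label{eq:size}
\log\binom{s+r}r\le\frac sK\log(2eK).
\end{equation}

\begin{corollary}\label{cor:upper}
Let $s$ be sufficiently large, $d\ge2s$ and $n\ge(s\log d)^{8a+3}$. There is an estimator with running time $e^{7E}\poly(n,d)$ whose error probability over $\mathcal M_{d,s}$ is at most $2d^{-2}$.
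\end{corollary}
\begin{proof}
Take $L=\sqrt n$ and $\delta=d^{-2}$. Condition \eqref{eq:n} holds because $\sqrt n\ge s^{4a+3/2}\log d$. For large $s$ we have $K\ge\log n/(3\log(96V))$ and $2eK\le\log n$. Also $\log(96V)\le2.2\log V$. Thus \eqref{eq:size} is at most $7E$.

Return a smallest $T\in\mathcal L$ with $\|\Pi_T^\perp Y\|^2/(n-|T|)\le1+s^{-a}/2$. By Lemma~\ref{lem:chi} with $t=s^{-a}/8$, the set $S_*$ passes this test and every other set of size at most $|S_*|$ fails it.
\end{proof}

\section{A matching lower bound on the running time}
The factor $\log\log n/\log n$ in Corollary~\ref{cor:upper} cannot be improved. Call integer sequences $n(s)\ge s$ and $d(s)\ge2s$ \emph{admissible} if they are nondecreasing and computable in time $\poly(s)$.

\begin{theorem}\label{thm:lower}
Assume ETH. There is a constant $c>0$, independent of $V$ and $a$, with the following property. Let $n(s),d(s)$ be admissible with $\log(nd)=o(E)$. Then no estimator with running time $e^{cE}$ has error probability at most $1/3$ over $\mathcal M_{d,s}$ for all large $s$.

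This remains true if $\Sigma$ is given, $|S_*|=s$ and $\beta\in\Theta_{d,s}(s^{-4},s^3)$. If moreover
\begin{equation}\label{eq:dbig}
d\ge s^5\,n^{1+2/\log_2V},
\end{equation}
it remains true when $X$ follows a known SEM with unit noise variances, at most $V$ parents per node, and nonzero weights between $1/V$ and $1$ in absolute value.
\end{theorem}

When $E=O(\log(nd))$, Corollary~\ref{cor:upper} gives polynomial time. So, for $n\ge(s\log d)^{8a+3}$, the optimal running time is $e^{\Theta(E)}$ up to polynomial factors.

The proof, in Appendix~\ref{app:lower}, shows that the count in Lemma~\ref{lem:forks} is attained up to a constant factor. A chain of $H\asymp\log n/\log V$ true variables creates one direction in coefficient space that $n$ samples cannot resolve. A support of size $s$ has room for about $s/H$ chains. Each direction can encode about $\log H$ Boolean variables at a smaller additional cost in sparsity. This gives a formula on about $(s/H)\log H\asymp E$ variables.

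\section{Sample optimality in polynomial time}
We return to the question of \citet{GA25}: can one estimator be both efficient and sample optimal? Consider models with $\Sigma\in\Omega_d(V)$, $\beta\in\Theta_{d,s}(\bmin,M)$ and $|S_*|=s\le d/2$. Call the signal \emph{weak} if $M\bmin\le\sigma/s$. Put
\[
n_*:=\frac{\log d}{\min(\Delta,\nu)},\qquad s_*(d):=\frac{\log d\,\log\log d}{\log\log\log d}.
\]
Let $\omega$ be the conditional eigenvalue of \citet{GA25}, that is, the least eigenvalue of $\operatorname{Cov}(X_{S\setminus T}\mid X_T)$ over distinct $S,T$ of size $s$. Then $\Delta\ge\omega\nu$ and $\omega\le V$. Hence $n_*$ is at most $V$ times their optimal rate $\log d/(\omega\nu)$.

\begin{theorem}\label{thm:threshold}
Fix $V\ge48$ and consider all such models with weak signals.
\begin{enumerate}
\item If $s=O(s_*(d))$, a polynomial-time estimator succeeds with probability at least $2/3$ whenever $n\ge Cn_*$, for a constant $C$.
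\item Assume ETH, and let $d(s)$ be admissible with $s/s_*(d)\to\infty$. For every fixed $k$, no polynomial-time estimator succeeds with probability at least $2/3$ whenever $n\ge s^kn_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, minimize the residual sum of squares over the members of $\mathcal L$ of size $s$. This returns $S_*$ if BSS does and $S_*\in\mathcal L$. The weak signal condition gives $s^2M^2\le1/\nu$, so \eqref{eq:bss} holds. If $s\le\log d$, take $L=L_0$, so that the list has size at most $4^s\le d^2$. Otherwise take $L=\max(L_0,\sqrt{\log d})$. Then $K\asymp\log\log d$, and \eqref{eq:size} is $O(\log d)$. In both cases $L\lesssim s$ and $L\log(10s)\lesssim\log d$. With $\delta=0.1$, the right side of \eqref{eq:n} is therefore $O(\log d/\nu)$.

For the second part, we may take $k$ to be a positive integer. The hard models of Theorem~\ref{thm:lower} with $a=12$ have weak signals, and they satisfy $n_*\le s^{13}\log d\le s^{14}$. Take $n=s^{k+14}$. Then $E\asymp s\log\log s/\log s$, so $\log n=o(E)$ and $s\asymp E\log E/\log\log E$. The assumption $s/s_*(d)\to\infty$ now gives $\log d=o(E)$, and Theorem~\ref{thm:lower} applies.
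\end{proof}

\section{Structure learning}
Let $\mathcal G_{d,s}$ be the class of Gaussian SEMs on $d+1$ nodes with the following properties. The noise variances equal $1$, and the marginal variances are at most $V$. The regression of each node on its non-descendants has at most $s$ nonzero coefficients, each at least $s^{-a}$ in absolute value. It also has $\ell_1$ norm at most $s^a$ and signal $\Gamma\ge s^{-a}$. The ordering is unknown, and out-degrees are unrestricted.

\begin{theorem}\label{thm:dag}
Let $s$ be sufficiently large, $d\ge2s$ and $n\ge(s\log d)^{8a+3}$. Over $\mathcal G_{d,s}$, the DAG can be recovered with probability at least $2/3$ in time $e^{7E}\poly(n,d)$. Under ETH, this is impossible in time $e^{cE}$ along any admissible sequences that satisfy \eqref{eq:dbig} and $\log(nd)=o(E)$.
\end{theorem}

The proof is in Appendix~\ref{app:dag}.

\begin{remark}
Some restriction like \eqref{eq:dbig} is necessary here. In $\mathcal G_{d,s}$, the diagonal entries of the precision matrix equal $1+\sum_jB_{jk}^2\le1+ds^{2a}$. Once the ordering is found, thresholded least squares therefore recovers the graph from $d\poly(s)\log d$ samples. For large $V$, the trade-off extends almost to that point.
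\end{remark}

\section{Conclusion}
For SEM designs with bounded variances, variable selection from $n\ge(s\log d)^C$ samples takes time $\exp(\Theta(s\log V\log\log n/\log n))$, up to polynomial factors and assuming ETH. The computational barrier is present in sparse graphical models, but it is much lower than the cost of exhaustive search: the dimension does not appear in the exponent.

Two questions remain open. We do not know how far the last term of \eqref{eq:n} can be reduced; it is the reason Theorem~\ref{thm:threshold} is restricted to weak signals. Also, our hard instances have inverse polynomial $\Gamma$ and $\Delta$, but their uniform parameter $\omega$ is very small. A lower bound on $\omega$ might allow a faster algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}
\begin{proof}
\emph{Size of the search.} Record a maximal path by its sequence of choices at forks, each being ``keep'' or ``drop''. Such a word has at most $s$ keeps and at most $r$ drops. The search is deterministic between forks, so distinct maximal paths have distinct words, and none is a prefix of another. Extend each word to one with exactly $s$ keeps and $r$ drops. The extensions are distinct, so there are at most $\binom{s+r}r$ maximal paths. Each uses at most $d$ programs, and the ordering uses at most $d^2$.

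\emph{The ordering.} By \eqref{eq:n}, $\tau\ge81V\log d/n$. Lemma~\ref{lem:rwy} and a $\chi^2$ tail bound then show that, with probability at least $1-\delta/2$,
\[
\max_j\|X_j\|^2\le2Vn\qquad\text{and}\qquad F(\theta)\ge\theta\T\Sigma\theta/32\quad\text{for all }\theta .
\]
Fix such an $X$. In any nonempty $U$, the element $j$ that comes last in the true ordering has $\Var(X_j\mid X_{U\setminus\{j\}})\ge1$. Hence every maximum computed in the ordering step is at least $1/32$. After relabeling, \eqref{eq:pivot} holds.

\emph{The tests.} Let $R_j=S_*\setminus[j]$, $w_j=w(j,R_j)$ and $\lambda_j=\lambda(j,R_j)$. These depend on $X$ but not on $\epsilon$. Since $S_*\subseteq[j]\cup R_j$, condition \eqref{eq:w} gives, when $\lambda_j<\infty$,
\[
|w_j\T X\beta-\beta_j|\le\frac{\|\beta\|_1}{4M}\le\frac{\bmin}4 .
\]
The test at $(j,R_j)$ is therefore correct unless $|w_j\T\epsilon|\ge\bmin/4$. This event has probability at most $2\exp(-n\nu/(32\lambda_j))$.

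Apply Lemma~\ref{lem:forks} with $L'=L_0$, and count the members of $S_*$ as well. At most $2s$ indices have $\lambda_j>L_0$. So the probability that some test with $\lambda_j\le L$ is wrong is at most
\[
2d\exp\Big(-\frac{n\nu}{32L_0}\Big)+4s\exp\Big(-\frac{n\nu}{32L}\Big)\le\frac\delta2 .
\]
Suppose all these tests are correct, and follow the path that makes the correct choice at each fork. It keeps at most $s$ variables. By Lemma~\ref{lem:forks} with $L'=L$, it drops at most $r$ variables at forks. It is never discarded, and it outputs $S_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forks}]
Suppose that a set $J$ of $r(L')+1$ such indices exists. Fix $j\in J$ and let $U=[j]\cup S$. Since $\lambda(j,S\setminus[j])>L'$, the vector $e_j$ lies outside the compact convex set
\[
\big\{X_U\T w+y:\ \|w\|\le\sqrt{L'/n},\ \|y\|_\infty\le1/(4M)\big\}.
\]
By separation, some $\theta^{j}$ supported on $U$ satisfies $\theta^j_j>\sqrt{L'/n}\,\|X\theta^j\|+\|\theta^j\|_1/(4M)$. After scaling,
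\begin{equation}\label{eq:witness}
\theta^j_j=1,\qquad\|X\theta^j\|^2/n\le1/L',\qquad\|\theta^j\|_1\le4M .
\end{equation}

Let $I=S\cup J$ and $m=|I|\le3s$. For $i\in S$, put $v_i=e_i$. For $j\in J$, let $v_j$ be $\theta^j$ with its entries beyond $j$ set to zero. Each $v_i$ is supported on $[i]$ and has $i$th entry $1$. Define a positive definite matrix $Q$, indexed by $I$, through
\[
z\T Qz=\frac1n\Big\|X\sum_{i\in I}z_iv_i\Big\|^2+\tau m\sum_{i\in I}z_i^2\|v_i\|_1^2 .
\]

\emph{Lower bound on $\det Q$.} By Cauchy--Schwarz, $z\T Qz\ge F(\sum_iz_iv_i)$. Suppose that $z_i=1$ and all later entries of $z$ vanish. Then $\sum_kz_kv_k$ is supported on $[i]$ and has $i$th entry $1$, so $z\T Qz\ge1/32$ by \eqref{eq:pivot}. The minimum of $z\T Qz$ over these $z$ is the ratio of two consecutive leading principal minors of $Q$. Multiplying over $i\in I$ gives $\det Q\ge32^{-m}$.

\emph{Upper bound on $\det Q$.} For $j\in J$, let $z^j=e_j+\sum_{i\in S,\,i>j}\theta^j_ie_i\in\mathbb R^I$. Then $\sum_iz^j_iv_i=\theta^j$ and $\sum_i(z^j_i)^2\|v_i\|_1^2\le\|\theta^j\|_1^2$. By \eqref{eq:witness} and the choice of $\tau$,
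\[
(z^j)\T Qz^j\le\frac1{L'}+16M^2\tau m\le\frac2{L'} .
\]
For $i\in S$ we have $Q_{ii}\le2V+\tau m\le3V$. The vectors $e_i$ for $i\in S$ and $z^j$ for $j\in J$ form a triangular basis with unit diagonal. Hadamard's inequality in this basis gives $\det Q\le(3V)^{|S|}(2/L')^{|J|}$.

The two bounds imply $(L'/64)^{r(L')+1}\le(96V)^s$. This contradicts the definition of $r(L')$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $c_0,D_0$ be as in Lemma~\ref{lem:eth}, and put $c=c_0/200$. Suppose that an estimator as in the theorem exists. We use it to solve a uniquely satisfiable $3$-CNF with $N$ variables and at most $D_0N$ clauses. All estimates below are for large $N$, with $V$ fixed.

\emph{Step 1: parameters.} Take the least $s\ge16$ with $E(s,n(s))\ge64N$. It exists because $E\to\infty$. Since $n(s)$ is nondecreasing, $E/s$ is nonincreasing, and so $E\le128N$.

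Let $g$ be the largest power of two with $3g^2\le V$. Then $g\ge4$ and $g^2>V/12$, so $g^4\ge V$. Define
\[
H=\Big\lceil\frac{\log n}{2\log g}\Big\rceil,\qquad k=\Big\lfloor\frac{\log_2H}4\Big\rfloor,\qquad A=2^k,\qquad q=\lceil N/k\rceil .
\]
We have $H\le4\log n/\log V$ and $k\ge\frac14\log\log n$. Hence $NH/k\le16Ns/E\le s/4$. Also $H=o(s)$, because $\log n=o(E)$, and $A^3\le H^{3/4}=o(H/k)$. Therefore
\begin{equation}\label{eq:budget}
qH\le s/2,\qquad(2+D_0)NA^3\le s/2 .
\end{equation}

\emph{Step 2: affine functions.} Split the Boolean variables into $q$ blocks of size at most $k$. Reading each block in binary encodes an assignment as $x\in\{0,\dots,A-1\}^q$. Let $x^*$ encode the satisfying assignment. A \emph{group} is a linear form $f$ on $\mathbb R^q$ together with a set of integer targets.
\begin{itemize}
\item Each block $l$ has two identical groups, with $f(x)=x_l$. The targets are the codes of all assignments to the block.
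\item A clause that meets the blocks $l_1<\dots<l_t$, where $t\le3$, has one group, with $f(x)=\sum_iA^{i-1}x_{l_i}$. The targets are the values of $f$ at the assignments to these blocks that satisfy the clause.
\end{itemize}
There are $G\le(2+D_0)N$ groups. Each target $v$ of each group gives an affine function $f(x)-v$. The number of these functions is $p\le GA^3\le s/2$. At $x^*$, exactly one function in each group vanishes. The others take nonzero integer values of magnitude less than $A^3$.

Append $s-(p-G)-qH\ge0$ functions that are identically $1$. Later we append functions that are identically $0$, to bring the number of covariates to $d$. Collect all the functions in a vector $h(x)=h(0)+\sum_lx_lu_l$. Each $u_l$ has nonnegative integer entries, and $\|u_l\|_1\le pA^2$. Let $\Lambda$ be the power of two in $[sA^2,2sA^2)$. Then $\|u_l\|_1\le\Lambda/2$ and $\Lambda A\le s^2$.

\emph{Step 3: the design and the coefficients.} Let $Z$ be a standard Gaussian vector with one coordinate for each entry of $h$. For $l\in[q]$ and $i\in[H]$, define recursively
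\[
\ell_{l,0}=u_l\T Z/\Lambda,\qquad W_{l,i}=g^i\ell_{l,i-1}+\xi_{l,i},\qquad\ell_{l,i}=\ell_{l,i-1}-g^{-i}W_{l,i}.
\]
Here the $\xi_{l,i}$ are centered Gaussians with variances in $[1,2]$, independent of each other and of $Z$. For now, take these variances to be $1$. The recursion gives
\begin{equation}\label{eq:chain}
\ell_{l,i}=-g^{-i}\xi_{l,i}\ \ (i\ge1),\qquad W_{l,1}=\frac g\Lambda u_l\T Z+\xi_{l,1},\qquad W_{l,i}=\xi_{l,i}-g\,\xi_{l,i-1}\ \ (i\ge2).
\end{equation}
We call $(Z,W)$ the \emph{main} covariates. Their variances are at most $2g^2+2\le V$. Each $W_{l,i}$ is a linear function of earlier covariates plus $\xi_{l,i}$. Hence their covariance satisfies the conditions defining $\Omega_d(V)$.

For $x\in\mathbb R^q$, define a coefficient vector $b(x)$ by
\[
b(x)\T X=h(x)\T Z-\Lambda\sum_{l,i}(1+x_lg^{-i})W_{l,i}.
\]
It satisfies
\begin{equation}\label{eq:hidden}
(b(x)-b(0))\T X=\Lambda\sum_lx_l\,\ell_{l,H}.
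\end{equation}
The vector $b(x^*)$ has exactly $s$ nonzero entries, with magnitudes in $[1,s^2]$. Set $\beta=s^{-4}b(x^*)$ and $\sigma=1$. Then $\beta\in\Theta_{d,s}(s^{-4},s^3)$, and $x^*$ can be read off from $S_*$. Apart from the zero padding, there are $s+G\le2s$ main covariates.

\emph{Step 4: a sparse graph.} This step is used only under \eqref{eq:dbig}. We generate each $W_{l,i}$ through its own \emph{auxiliary} covariates. Every node receives an independent standard normal noise.

The form $\ell_{l,i-1}$ is a sum of terms $\pm2^{-t}\cdot(\text{an earlier main covariate})$, in which $Z_e$ is repeated $(u_l)_e$ times. The weights $2^{-t}$ sum to at most $1/2+1/3$. By Kraft's inequality, there is a rooted tree with at most two inputs per vertex and with one leaf at depth $t$ for each term. Let a leaf equal the signed covariate of its term, plus noise. Let every other vertex equal half the sum of its inputs, plus noise. We call this tree a \emph{sensor}. Its root is $\ell_{l,i-1}$ plus independent noise of variance between $1$ and $\sum_{t\ge0}2^t4^{-t}=2$. Every vertex is a combination of main covariates of total weight at most $1$, plus independent noise of variance at most $2$. Its variance is therefore at most $2g^2+4\le V$.

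Next take a complete $2g^2$-ary tree of height $i$ whose leaves are the roots of separate sensors. Let each internal vertex equal $1/(2g)$ times the sum of its inputs, plus noise. One level multiplies the signal by $g$ and changes the noise variance from $v$ to $v/2+1$. So a vertex at height $t\le i$ equals $g^t\ell_{l,i-1}$ plus independent noise of variance in $[1,2]$. Its variance is at most $2g^2+2$. We take the root as $W_{l,i}$. The main covariates then have the form described in Step 3.

All in-degrees are at most $2g^2$, and all weights lie in $\{\pm1,1/2,1/(2g)\}$. Each auxiliary covariate has exactly one child. A sensor has at most $1+\Lambda\log_2\Lambda+H^2\log_2g\le s^3$ vertices. The number of auxiliary covariates is thus at most
\[
2qHs^3(2g^2)^H\le2g^2s^4\,n^{1+1/(2\log_2g)}\le2g^2s^4\,n^{1+2/\log_2V}.
\]
By \eqref{eq:dbig}, all the covariates fit in dimension $d$. We give the auxiliary ones coefficient zero in $b(x)$.

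\emph{Step 5: the signal.} We show that $\Gamma\ge s^{-12}$, with or without Step 4. Let $|T|\le s$, and let $b$ be supported on $T$. Put $\theta=b-b(x^*)$, and suppose that $\Var(\theta\T X)\le s^{-4}$. It suffices to prove that $T=S_*$.

We first remove the auxiliary coordinates, if there are any. Write $X=BX+\eta$ with $\eta$ standard Gaussian. Then $\theta\T X=\zeta\T\eta$, where $\theta=(I-B)\T\zeta$ and $\|\zeta\|\le s^{-2}$. An auxiliary node $j$ with child $j'$ has $|\theta_j|=|\zeta_j-B_{j'j}\zeta_{j'}|\le2s^{-2}$. At most $s$ of these entries are nonzero. Let $z$ and $\alpha$ be the parts of $\theta$ on $Z$ and $W$. Then $z\T Z+\alpha\T W$ has standard deviation at most
\[
(1+2s\sqrt V)s^{-2}\le\varepsilon:=\frac1{8A^2},
\]
where we used $A^2\le s^{2/3}$.

Put $y_l=-g\alpha_{l,1}/\Lambda$. By \eqref{eq:chain} and independence,
\[
\Big\|z-\sum_ly_lu_l\Big\|^2+\sum_l\sum_{i<H}(\alpha_{l,i}-g\alpha_{l,i+1})^2\le\varepsilon^2 .
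\]
Summing a geometric series gives $|\alpha_{l,i}+\Lambda y_lg^{-i}|\le\varepsilon$ for all $l,i$. So, with $x=x^*+y$, the vectors $b$ and $b(x)$ differ by at most $\varepsilon$ in every main coordinate.

Consider the $s+G$ main coordinates other than the zero padding. Call one \emph{small} if its entry in $b(x)$ has magnitude at most $\varepsilon$. All those outside $T$ are small, so at least $G$ are small. We now bound their number from above.
\begin{itemize}
\item A coordinate whose function is identically $1$ is never small.
\item Each group contains at most one small coordinate, because its targets are distinct integers.
\item If $W_{l,i}$ is small, then $-x_l\in[\frac78g^i,\frac98g^i]$. For a given $l$ this happens for at most one $i$. When it happens, neither group of block $l$ contains a small coordinate.
\end{itemize}
Thus each block, together with its chain, contributes at most two small coordinates, and each clause contributes at most one. These bounds add up to $G$, so all of them are attained. Hence every group contains exactly one small coordinate, and no chain contains any.

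The block groups show that $\|x-\bar x\|_\infty\le\varepsilon$ for the code $\bar x$ of some assignment. In a clause group, the target $v$ of the small coordinate satisfies $|f(\bar x)-v|\le(2+A+A^2)\varepsilon<1$. Hence $f(\bar x)=v$. Base-$A$ expansions are unique, so $\bar x$ satisfies the clause. It follows that $\bar x=x^*$, and that all small coordinates are zeros of $b(x^*)$. Therefore $S_*\subseteq T$, and so $T=S_*$. The model belongs to $\mathcal M_{d,s}$.

\emph{Step 6: the simulation.} We can compute $\Sigma$ and $b(0)$ without knowing $x^*$. Draw $n$ samples from \eqref{eq:lm} with coefficient vector $s^{-4}b(0)$. By \eqref{eq:chain}, \eqref{eq:hidden} and $g^{2H}\ge n$, the Kullback--Leibler divergence between this sample and a sample with coefficient vector $\beta$ is
\[
\frac n2\,s^{-8}\Lambda^2\sum_l(x_l^*)^2\Var(\ell_{l,H})\le n\,s^{-8}(\Lambda A)^2q\,g^{-2H}\le s^{-3}.
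\]
By Pinsker's inequality, their total variation distance is $o(1)$. The rounded sample can be generated, up to a further $o(1)$ in total variation, in time $\poly(n,d)=e^{o(N)}$.

Run the estimator on the simulated data for $e^{cE}\le e^{128cN}$ steps. It returns $S_*$, and hence $x^*$, with probability at least $2/3-o(1)$. The total time is less than $e^{c_0N}$, contradicting Lemma~\ref{lem:eth}.
\end{proof}

\section{Proof of Theorem~\ref{thm:dag}}\label{app:dag}
\begin{proof}
\emph{Upper bound.} We use half of the sample to find an ordering by comparing residual variances, as in \citet{CDW19} and \citet{DKY25}. Suppose that the nodes placed so far form a set $U$ that contains the parents of all its members. For $j\notin U$, minimize the empirical second moment of $X_j-b\T X_U$ over $\|b\|_1\le s^a$. Place next the node with the smallest value.

With probability at least $1-1/d$, every entry of the empirical covariance is within $O(V\sqrt{\log d/n})$ of its mean. All these minima are then within $s^{-2a}/4$ of their population values. If all parents of $j$ lie in $U$, the population value is $1$; at least one such $j$ exists. Otherwise, take a topological ordering that lists $U$ first, and let $k\notin U$ be the last parent of $j$ in it. Then $X_j-b\T X_U$ is $\eta_j+B_{jk}\eta_k$ plus a function of the variables preceding $k$. Its variance is at least $1+s^{-2a}$. So the chosen node has all its parents in $U$, and we obtain a topological ordering.

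On the other half of the sample, apply the estimator of Corollary~\ref{cor:upper} to each node and its predecessors, still with $L=\sqrt n$ and $\delta=d^{-2}$. Its proof is unaffected by halving the sample or by having fewer than $d$ covariates. A union bound over the nodes finishes the argument.

\emph{Lower bound.} Take the model of Appendix~\ref{app:lower}, including Step 4, with $Y$ as an additional node. Recovering this DAG reveals $S_*$, so we need only check that the model lies in $\mathcal G_{d,s}$. We have $\Var Y\le1+V/s^2\le V$, and Step 5 gives the signal for $Y$. The conditions on the weights are immediate.

It remains to bound the signal for a covariate $j$ with parent set $P$, where $|P|\le V$. Let $T\ne P$ be a set of non-descendants with $|T|\le|P|$. Put $U=P\cup T$, choose $k\in P\setminus T$, and let $U'=U\setminus\{k\}$. The covariance of any set of nodes has determinant at least $1$, since this determinant is a product of conditional variances taken in topological order. Combining this with Hadamard's inequality gives
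\[
D(T)\ge B_{jk}^2\Var(X_k\mid X_{U'})=B_{jk}^2\,\frac{\det\Sigma_{UU}}{\det\Sigma_{U'U'}}\ge V^{-2-2V}.
\]
This exceeds $s^{-a}$ for large $s$.
\end{proof}

\section{Auxiliary lemmas}
\begin{lemma}[\citealp{RWY10}, Theorem 1]\label{lem:rwy}
Let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows, with $\max_j\Sigma_{jj}\le V$. There are absolute constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n}$,
\[
\frac{\|X\theta\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}\theta\|-9\sqrt{\frac{V\log d}n}\,\|\theta\|_1\qquad\text{for all }\theta\in\mathbb R^d .
\]
\end{lemma}

\begin{lemma}\label{lem:chi}
Let $d\ge2$, $t\in(0,1)$ and $n\ge Cs\log d/t^2$, for a sufficiently large absolute constant $C$. With probability at least $1-d^{-2}$, every $T$ with $|T|\le s$ satisfies
\[
\Big|\frac{\|\Pi_T^\perp Y\|^2}{(n-|T|)\Var(Y\mid X_T)}-1\Big|\le t .
\]
\end{lemma}
\begin{proof}
By joint normality, $\|\Pi_T^\perp Y\|^2/\Var(Y\mid X_T)$ is $\chi^2_{n-|T|}$. Apply the tail bounds of \citet{LM00} and a union bound over at most $(d+1)^s$ sets.
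\end{proof}

\begin{lemma}\label{lem:eth}
Under ETH there are $c_0,D_0>0$ with the following property. No randomized algorithm finds, in time $O(e^{c_0N})$ and with probability at least $1/2$, the solution of every uniquely satisfiable $3$-CNF with $N$ variables and at most $D_0N$ clauses.
\end{lemma}
\begin{proof}
\citet{CIKP08} show that, under ETH, there is $c_1>0$ such that satisfiability of $3$-CNFs with at most one solution cannot be decided in randomized time $O(e^{c_1N})$. Put $c_0=c_1/3$. The sparsification lemma of \citet{IPZ01} writes a $3$-CNF, in time $e^{c_0N}\poly(N)$, as a disjunction of at most $e^{c_0N}$ $3$-CNFs on the same variables. Each has at most $D_0N$ clauses, where $D_0$ depends only on $c_0$. If the original formula has at most one solution, so does each of these. Running the supposed algorithm on all of them, and checking its outputs, decides satisfiability in time $e^{2c_0N}\poly(N)$. This is a contradiction.
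\end{proof}

\end{document}
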